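\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Net}{\mathsf{Net}}

\title{Distributed Non-Stochastic Experts on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-stochastic experts problem when the decisions are made by $k$
sites in an arbitrary weighted network. In each of $T$ rounds an oblivious
adversary queries one site, which must follow one of $n$ experts. A message costs
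the distance it travels. For $T$ at least polynomial in $k$ and $n$, we determine
the trade-off between regret and communication on every network. Let $N(r)$ be the
largest number of sites at pairwise distance at least $r$. The communication
needed for regret of order $R$ is
\[ \sup\big\{\, r\sqrt{N(r)\,T\ln n} \;:\; N(r)\,T\ln n>R^2 \big\}, \]
up to a factor polylogarithmic in $k$ and an additive term that grows only
logarithmically with $T$. The lower bound holds for all algorithms, even with full
information and messages of unlimited size. The upper bound reaches the optimal
centralized regret up to a constant factor, both with full information and with
bandit feedback. For example, regret and communication are inversely proportional
on a path, whereas a planar grid is as good as a clique up to logarithmic factors.
\end{abstract}

\section{Introduction}

In the non-stochastic experts problem, a decision maker picks an expert
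$a^t\in[n]$ in each round $t=1,\dots,T$ and earns $\vp^t[a^t]$. The payoff vectors
$\vp^t\in[0,1]^n$ come from an adversary. Performance is measured by the regret
$\max_a\sum_t\vp^t[a]-\sum_t\vp^t[a^t]$. Following a regularized leader gives the
optimal expected regret. This is $\Theta(\sqrt{T\ln n})$ if all of $\vp^t$ is
revealed after each round \cite{CBL06}, and $\Theta(\sqrt{nT})$ if only
$\vp^t[a^t]$ is revealed \cite{ACFS02,AB09}.

Kanade, Liu and Radunovi\'c \cite{KLR12} replaced the decision maker by $k$ sites
attached to a coordinator. One site acts in each round, and only that site sees the
feedback. They asked for the explicit trade-off between regret and communication.
Their algorithm has regret $O(\log(n)\sqrt{k^{5(1+\epsilon)/6}T})$ and sends
$O(T/k^\epsilon)$ messages. They left open whether $T^{1-\delta}f(k)$ messages can
give regret below $\sqrt{kT}$, and they raised the effect of network structure as a
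further question.

Their motivating example, a search engine run on many servers, has two features
that their model leaves out. Some pairs of servers are much more expensive to
connect than others, and a click says nothing about the results that were not
shown. We therefore take up the question in a general form:
\begin{quote}\em
Given an arbitrary network, full or partial feedback, and a target regret, how much
communication is necessary and sufficient in the worst case?
\end{quote}
We answer it for oblivious adversaries and long horizons. The network enters the
answer only through its packing numbers. The feedback determines which regrets can
be reached at all, but it does not change the leading term of their cost.

\section{Models and Summary of Results}

A \emph{network} is a finite connected undirected graph with positive edge lengths.
Among its nodes are $k\ge2$ \emph{sites}. Distances are shortest-path distances,
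and $D$ is the largest distance between two sites. We use the \emph{site prediction
model}: in round $t$ a site $s^t$ receives a query, picks $a^t\in[n]$, where
$n\ge2$, and observes the feedback. The other nodes are not told which site was
queried. The network of \cite{KLR12} is the star whose leaves are the sites.

\medskip\noindent{\bf Goal}: An algorithm has \emph{regret $R$ and cost $C$} if, on
every input, its expected regret is at most $R$ and its expected communication cost
is at most $C$. We want to know which pairs $(R,C)$ are possible. All constants
hidden in $O(\cdot)$ are absolute.

\medskip\noindent{\bf Adversaries}: The adversary is oblivious. It knows the
algorithm and fixes the whole input, including the sites $s^t$, in advance.

\medskip\noindent{\bf Communication}: Sending a message across an edge costs the
length of the edge. As in \cite{KLR12}, a message holds at most $n$ real numbers
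and arrives without delay. Messages may be exchanged both between a query and the
choice of $a^t$, and after the feedback. The nodes know the network, the horizon
$T$ and the current round number, and they share random bits (see
Remark~\ref{rem:clock}).

\medskip\noindent{\bf Feedback}: For each round the input specifies an undirected
graph on the experts, with independence number at most a known $\alpha\ge1$. The
queried site sees this graph and the payoffs of $a^t$ and its neighbors
\cite{MS11}. The complete graph gives full information ($\alpha=1$), and the empty
graph gives bandit feedback ($\alpha=n$). Unions of $\alpha$ cliques describe
contextual bandits with $\alpha$ actions and $n$ policies. Put
\[ R_0=\sqrt{T\min\{n,\ \alpha\ln n\}}\ \ge\ \sqrt{T\ln n}. \]
This is the optimal centralized regret, up to a constant factor for
$\alpha\in\{1,n\}$ and up to a factor $O(\sqrt{\ln n})$ in general.

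\medskip
For $r>0$, let $N(r)$ be the largest number of sites at pairwise distance at least
$r$. For $R\ge R_0$ define
\[ \Gamma(R)=\sup\big\{\, r\sqrt{N(r)\,T\ln n}\;:\; r>0,\ N(r)\,T\ln n>R^2\big\}, \]
with $\sup\emptyset=0$. Our main result is that this much communication essentially
suffices.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ with the following property. For every network,
every $T\ge c_0k^3n^4$ and every $R\ge R_0$, some algorithm has regret $O(R)$ and
cost
\[ O\big(\Gamma(R)\log^5k+Dk^2n\log k\log T\big). \]
\end{theorem}

\noindent{\bf Lower Bound Results}: The same quantity is a lower bound, with no
restriction on the algorithm.

\begin{theorem}\label{thm:lower}
Let $T\ge k\log_2n$ and $R\ge R_0$. On every network, an algorithm with regret
$R/24$ has cost at least $\Gamma(R)/48$. This holds even with full information and
messages of unlimited size.
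\end{theorem}

If $\Gamma(R)\neq0$, then $\Gamma(R)$ is at least $\sqrt{kT\ln n}$ times the
smallest distance between sites. The additive term in Theorem~\ref{thm:upper} is
then of lower order in $T$. Table~\ref{tab:examples} evaluates $\Gamma$ on several
networks. Below dimension two, regret can be traded gradually for communication.
From dimension two on, optimal regret costs only a polylogarithmic factor more than
beating $\sqrt{kT\ln n}$ by a large constant. On the star, the theorems answer the
question of \cite{KLR12} on sublinear communication, and they do so for bandit
feedback too. For bandits with $k\le n/\ln n$ we have $\Gamma(\sqrt{nT})=0$, so the
cost of optimal regret is logarithmic in $T$ on every network.

\begin{table}[ht]
\centering
\begin{tabular}{ll}\hline
{\bf Network} & {\bf Order of $\Gamma(R)$}\\\hline
Star, clique, or grid of fixed dimension at least $2$ & $\sqrt{k\tau}$\\
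Path & $k\tau/R$\\
Unit edges, $N(r)=\Theta(k/r^d)$ for $1\le r\le D$, $N(D)=O(1)$, $1\le d\le2$
 & $R\,(k\tau/R^2)^{1/d}$\\
$m$ clusters, at distance $1$ within and $D\ge1$ between clusters
 & $\sqrt{k\tau}+D\sqrt{m\tau}\;\ind[R<\sqrt{m\tau}]$\\\hline
\end{tabular}
\caption{The trade-off for $R_0\le R<\sqrt{k\tau}$, where $\tau=T\ln n$.}
\label{tab:examples}
\end{table}

Some gaps remain. The factor $\log^5k$ cannot be replaced by $o(\sqrt{\log k})$
(Section~\ref{sec:lb}), but we do not know the right power. We have no matching
lower bound for the additive term, and our condition on $T$ is stronger than the
condition $T\ge2k^{2.3}$ of \cite{KLR12}. We do not treat adaptive adversaries or
the model in which the coordinator predicts.

\medskip\noindent{\bf Related Work}: The closest work is \cite{KLR12}. Its lower
bounds for oblivious adversaries cover restricted classes of algorithms. We take
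two ideas from it. One is the input that repeats a coin toss at many sites. The
other is that negative regret, earned in a few randomly chosen periods of heavy
communication, can compensate for the remaining periods.

With full information, algorithms that rarely switch experts \cite{KV05,GVW10}
give a simple baseline. In the shrinking dartboard \cite{GVW10}, the queried site
can decide alone whether to resample. This yields regret $O(R)$ with
$O(T\ln n/R)$ passes over a spanning tree. Theorem~\ref{thm:lower} shows that this
baseline is optimal on the path in the range of Table~\ref{tab:examples}, up to
constant factors in regret and cost. Theorem~\ref{thm:upper} improves on it by a
factor of up to nearly $\sqrt k$ on stars and grids.

Work on adversarial learning over general graphs mostly allows messages in every
round. It studies the regret caused by limited neighborhoods \cite{CCM20,CCD21}, by
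delays and bandwidth \cite{HHE22}, or by gossip \cite{QZC26}. In particular, van
der Hoeven et al.\ \cite{HHE22} let distant clusters learn separately, and Qiu et
al.\ \cite{QZC26} show that a network term and a bandit term add in the gossip
model. Total communication is studied in \cite{JPT24,WZ26}, where a coordinator
predicts and losses are aggregated over servers, and in \cite{WHCW20} for
stochastic bandits.

Our threshold test combines randomized distributed counting \cite{HYZ12} with
subtractive dithering \cite{Sch64}. Our regularizer is a hybrid of the kind used in
\cite{BCL18,ZS20}. Accumulated negative regret is used to justify a change of
algorithm by Auer and Chiang \cite{AC16}, and as a budget that is repeatedly
doubled by Asi et al.\ \cite{AFK26}.

\section{Site-prediction model on a network}

\subsection{Upper Bounds}\label{sec:ub}

With two experts, only the difference of their payoffs matters. We therefore begin
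with the following \emph{scalar game}, and return to $n$ experts in
Remark~\ref{rem:n}. In round $t=1,\dots,\ell$, site $s^t$ outputs $z_t\in[-1,1]$,
then learns $y_t\in\{-1,0,1\}$ and gains $z_ty_t$. The input is fixed in advance.
The protocol is not told $\ell$ and is halted from outside.

A centralized learner would make $z_t$ proportional to $y_1+\dots+y_{t-1}$. Since
the gain is linear, only $\E[z_t]$ needs to be right. We split the prefix sum into
sums $Y_B$ over dyadic blocks, write
\begin{equation}\label{eq:layers}
Y_B=\sgn(Y_B)\sum_{g=1}^{|B|}\ind[\,|Y_B|\ge g\,],
\end{equation}
and evaluate each indicator only with small probability. For large $g$ the
indicator is cheap to test, and we store its value close to the sites. Announcing
it is then expensive, but an announcement is needed only when $|Y_B|$ is large.
Giving slightly more weight to shorter blocks earns a surplus proportional to
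$\sum_BY_B^2$, and this surplus pays for the announcements.

\medskip\noindent{\bf The forest}: Let $J=\lceil\log_2k\rceil$ and $W=2^J$, so that
$k\le W<2k$. Fix a radius $\rho>0$. Let $\cN_J$ be the set of all sites. For
$i=J-1,\dots,0$, let $\cN_i$ be a maximal subset of $\cN_{i+1}$ with pairwise
distances at least $2^{-i}\rho$. The forest has one vertex at depth $i$ for each
site of $\cN_i$, and that site runs the vertex. For $i\ge1$ its parent is a nearest
site of $\cN_{i-1}$, which by maximality is within distance $2^{1-i}\rho$. A site
belongs to the tree that contains its leaf.

If a tree has $k_i$ vertices at depth $i$, its \emph{weight} is
$\kappa=\sum_{i=0}^J4^{-i}k_i\ge1$. The total weight of the forest satisfies
\begin{equation}\label{eq:weight}
K(\rho)=\sum_{i=0}^J4^{-i}|\cN_i|\ \le\ 1+\sum_{i=0}^{J-1}4^{-i}N(2^{-i}\rho).
\end{equation}

Each tree runs its own independent copy of the protocol, so fix one tree. For an
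integer $1\le g\le W$, let $i(g)$ be the largest $i\ge0$ with $2^i\le g/\kappa$, or
$0$ if there is none. Then $i(g)\le J$ and $2^{i(g)+1}>g/\kappa$. We use three
facts.
\begin{itemize}
\item[(F1)] Each leaf is within distance $2^{1-i(g)}\rho\le4\rho\kappa/g$ of its
ancestor at depth $i(g)$.
\item[(F2)] The part of the tree from the root to depth $i(g)$ has length at most
$2\rho g$. Indeed, if $i(g)\ge1$ its length is at most
$\sum_{l=1}^{i(g)}2^{1-l}\rho k_l\le2\rho\,2^{i(g)}\kappa$.
\item[(F3)] The whole tree has length at most
$\sum_{l=1}^J2^{1-l}\rho k_l\le2\rho\sqrt{\kappa Jk_J}$, by Cauchy--Schwarz.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{cl}\hline
{\bf Symbol}&{\bf Definition}\\\hline
$j$-block & An interval $\{e2^j+1,\dots,(e+1)2^j\}$ of rounds, $e\ge0$ an integer\\
frame & A $J$-block\\
$(B,B')$ & A \emph{sibling pair} of $j$-blocks: the two halves of a $(j+1)$-block, in order\\
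$m_B$ & Number of rounds of $B$ in which a site of the tree is queried\\
$Y_B$ & Sum of $y_t$ over those rounds\\
$m,\ Y$ & The same two quantities for the whole input\\
$A_j$ & Sum of $Y_B^2$ over all $j$-blocks\\
$w_j$ & $4-2j/J$ for $0\le j<J$, and $w_J=4$\\
$\eta$ & $\theta/\kappa$, where $\theta\le1/(64k)$ is a parameter\\
$\phi(s)$ & $\max_{|u|\le1/4}\{us-u^2/(4\eta)\}$, so $\phi'(s)$ is $2\eta s$
clipped to $[-\frac14,\frac14]$\\\hline
\end{tabular}
\caption{Notation for one tree.}\label{tab:notation}
\end{table}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
{\bf (a) $\Test(B,g)$.} Let $i=i(g)$ and $\Delta_l=2^{-l}g/(3\sqrt{\kappa J})$.
\begin{enumerate}
\item During $B$, a queried site sends $y_t$ to its ancestor at depth $i$.
\item After $B$, for $l=i,\dots,1$, each vertex at depth $l$ adds up the numbers it
has received in this test, obtaining $v$. It passes
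$\Delta_l\lfloor v/\Delta_l+\omega\rfloor$ to its parent, and stays silent if this
is $0$. Here $\omega$ is a fresh shared uniform number in $[0,1)$.
\item The root adds up what it has received, together with the offsets
$\Delta_l(\frac12-\omega)$ of all vertices in step 2. Write the result as $Y_B+Z$.
\item If $|Y_B+Z|\ge g$, the root polls depth $i$ along the tree and learns $Y_B$
exactly. If also $|Y_B|\ge g$, the test \emph{fires} with probability
$1/(2\pi(Y_B))$, where $\pi(y)=\Pr[\,|y+Z|\ge g\,]$.
\end{enumerate}
{\bf (b) $\Net(\rho,\theta)$, in one tree.} All sites of the tree hold a number
$\sigma$, initially $0$. A queried site outputs $z_t=(\sigma+\xi_t)/2$, where
$\xi_t=0$ unless it is set below. In each frame:
\begin{enumerate}
\item Use fresh shared randomness to select at most one pair $(j,g)$ of integers
with $0\le j\le J$ and $1\le g\le2^j$. The pair $(j,g)$ has probability $4\eta w_j$.
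\item If $j<J$, run $\Test(B,g)$ for every sibling pair $(B,B')$ of $j$-blocks in
the frame. If it fires, the root sends $\sgn(Y_B)$ down to depth $i(g)$. Whether or
not it fires, each site queried in $B'$ asks its ancestor at depth $i(g)$ for this
sign, and uses it as $\xi_t$ if it was sent.
\item If $j=J$, run $\Test(B,g)$ on the frame $B$ itself. If it fires, the root
polls all leaves and computes the sum $S$ of the tree's inputs before the frame.
It then broadcasts the new value
\[ \sigma=2\phi'(S)+\frac{\phi'(S+Y_B)-\phi'(S)}{4\eta|Y_B|}. \]
\end{enumerate}
\end{minipage}}
\caption{(a) The threshold test. (b) The protocol for the scalar game.}
\label{fig:net}
\end{figure}

\noindent{\bf Algorithm Description}: The protocol $\Net(\rho,\theta)$ and its
subroutine $\Test$ appear in Figure~\ref{fig:net}, with notation in
Table~\ref{tab:notation}. The selection probabilities sum to less than
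$32\eta W\le1$. Since $|\phi'|\le\frac14$ and $\phi'$ is $2\eta$-Lipschitz, we
always have $|\sigma|\le1$, and hence $|z_t|\le1$. We first analyze the test.

\begin{lemma}\label{lem:test}
$\Test(B,g)$ is well defined, and it fires with probability exactly
$\frac12\ind[\,|Y_B|\ge g\,]$. Its expected cost, including an announcement to
depth $i(g)$ when it fires, is
\[ O(\rho)\Big(\frac{\kappa J^{3/2}m_B}{g}+g\,\ind[\,g<2|Y_B|\,]+\frac g{W^3}\Big). \]
\end{lemma}

\begin{proof}
A vertex with input $v$ contributes to $Z$ its rounding error plus its offset. This
equals $\Delta_l(\frac12-\{v/\Delta_l+\omega\})$, where the braces denote the
fractional part. Whatever $v$ is, this number is uniform on an interval of length
$\Delta_l$ centered at $0$. So $Z$ is a sum of independent centered uniform
variables, and its law does not depend on the input. (If $i(g)=0$, then $Z=0$.) The
root can therefore compute $\pi$. By symmetry $\pi(y)\ge\frac12$ for $|y|\ge g$,
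which proves the first assertion.

Step 1 costs at most $4\rho\kappa m_B/g$ by (F1). In step 2 the rounding is
unbiased and never reverses a sign, so a vertex with input $v$ passes on a number
of expected absolute value $|v|$. By induction, the expected sum of the absolute
values sent from any one depth is at most $m_B$. A nonzero value sent from depth
$l$ has absolute value at least $\Delta_l$. So step 2 has expected cost at most
$\sum_l2^{1-l}\rho\,m_B/\Delta_l\le6\rho\kappa J^{3/2}m_B/g$.

By (F2), the poll and the announcement cost $O(\rho g)$ when they occur. If
$|Y_B|\le g/2$, they occur only if $|Z|\ge g/2$. We have
$\sum_lk_l\Delta_l^2\le g^2/(9J)$, so Hoeffding's inequality bounds the probability
of this event by $2e^{-9J/2}\le2W^{-3}$.
\end{proof}

The next lemma is the core of the upper bound. It bounds regret and cost together,
at a price $\lambda$ per unit of cost.

\begin{lemma}\label{lem:scalar}
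There is an absolute constant $c_1>0$ such that the following holds. Let $\rho>0$,
$0<\theta\le1/(64k)$ and $\lambda=c_1/(\rho J^{7/2})$. Fix an input of length
$\ell$, and let $X$ be the total cost of $\Net(\rho,\theta)$ over all trees.
\begin{itemize}
\item[(a)] For every $u\in[-\frac14,\frac14]$,
\[ \E\Big[\sum_tz_ty_t-\lambda X\Big]\ \ge\ u\sum_ty_t-\frac{K(\rho)\,u^2}{4\theta}
-O\big(\theta(\ell+k)\big). \]
\item[(b)] $X$ is a sum of independent random variables with values in
$[0,O(k^2D)]$, and $\lambda\E[X]=O(\theta k(\ell+k))$.
\end{itemize}
\end{lemma}

\begin{proof}
To bound the expectations, complete the last frame with rounds in which no site is
queried. This leaves the gain unchanged and can only increase the cost. There are
$f=\lceil\ell/W\rceil$ frames. We first work in one tree.

\smallskip\noindent{\bf Gain from $\sigma$.} We claim that $\E[\sigma]=2\phi'(S)$
during a frame $B$, where $S$ is the sum of the tree's earlier inputs. This is true
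in the first frame. By Lemma~\ref{lem:test}, $\sigma$ is replaced at the end of $B$
with probability $16\eta\cdot\frac12|Y_B|=8\eta|Y_B|$, independently of its current
value. Its mean then becomes
$2\phi'(S)+2(\phi'(S+Y_B)-\phi'(S))=2\phi'(S+Y_B)$, as claimed.

So the term $\sigma/2$ has expected gain $\phi'(S)Y_B$ in the frame. As $\phi'$ is
$2\eta$-Lipschitz, this is at least $\phi(S+Y_B)-\phi(S)-\eta Y_B^2$. The sum over
frames is at least
\begin{equation}\label{eq:sigma}
\phi(Y)-\eta A_J\ \ge\ uY-\frac{u^2}{4\eta}-\eta A_J .
\end{equation}

\noindent{\bf Gain from $\xi$.} Let $(B,B')$ be a sibling pair of $j$-blocks with
$j<J$. By Lemma~\ref{lem:test} and \eqref{eq:layers}, the selections $(j,g)$
together contribute $\eta w_jY_B$ to $\E[\xi_t/2]$ in each of the tree's rounds
$t\in B'$. The sum of $Y_BY_{B'}$ over all such pairs is $(A_{j+1}-A_j)/2$. So the
terms $\xi_t/2$ have expected gain
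\begin{equation}\label{eq:xi}
\frac\eta2\sum_{j=0}^{J-1}w_j(A_{j+1}-A_j)
=\eta A_J+\frac\eta J\sum_{j=1}^JA_j-2\eta A_0 .
\end{equation}
Add \eqref{eq:sigma} and \eqref{eq:xi}, and use $A_0\le m$ and
$\eta=\theta/\kappa\le\theta$. The expected gain of the tree is at least
\begin{equation}\label{eq:gain}
uY-\frac{\kappa u^2}{4\theta}-2\theta m+\frac\eta J\sum_{j=1}^JA_j .
\end{equation}

\noindent{\bf Cost.} By (F1), the requests made during $B'$ cost at most
$8\rho\kappa m_{B'}/g$. Add this to the bound of Lemma~\ref{lem:test} and sum over
$g\le2^j$. Each selection has probability at most $16\eta$, so a block $B$ that may
be tested contributes
\[ O(\eta\rho)\big(\kappa J^{5/2}(m_B+m_{B'})+Y_B^2+1/W\big) \]
to the expected cost. Here $m_{B'}=0$ if $B$ is a frame. Each frame contains $W$
such blocks, and each round is counted once for each of the $J+1$ values of $j$.
By (F3), replacing $\sigma$ after a frame $B$ has expected cost
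\[ 8\eta|Y_B|\cdot O\big(\rho\sqrt{\kappa Jk_J}\big)=O(\eta\rho)(Y_B^2+\kappa Jk_J). \]
The expected cost of the tree is therefore
\begin{equation}\label{eq:cost}
O(\rho)\Big(\theta J^{7/2}(m+k_Jf)+\eta\sum_{j=1}^JA_j\Big).
\end{equation}

For small enough $c_1$, the last term of \eqref{eq:gain} is at least $\lambda$
times the part of \eqref{eq:cost} that involves the $A_j$. The remaining part,
multiplied by $\lambda$, is $O(\theta(m+k_Jf))$. Over all trees, the numbers
$m+k_Jf$ sum to $\ell+kf\le2\ell+k$, and the weights sum to $K(\rho)$. This
proves (a).

For (b), note that $A_j\le2^jm$, so $\sum_jA_j\le4km$, and \eqref{eq:cost} gives
the bound on $\E[X]$. The cost of a tree in a frame depends only on the input and
the fresh randomness of that tree and frame, so these costs are independent. A tree
has at most $k$ edges of nonzero length, because a site of $\cN_{i-1}$ is its own
parent. Each edge has length at most $D$. A frame involves $O(W)$ passes over the
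tree and $O(W)$ other messages between sites, so it costs $O(k^2D)$.
\end{proof}

\begin{remark}\label{rem:n}
Two steps lead from Lemma~\ref{lem:scalar} to Theorem~\ref{thm:upper}. The first
handles $n$ experts and partial feedback. The sites share a distribution over the
experts that is rarely updated, and they play the scalar game on two experts drawn
from it. The gain in that game makes up for the distribution being out of date. The
second step bounds the cost by itself. A large cost is matched in expectation by
negative regret, which allows a restart with twice the target regret and half the
radius. Appendix~\ref{app:n} gives both steps.
\end{remark}

\begin{remark}\label{rem:clock}
Shared randomness can be set up by broadcasting one uniform real number. The round
counter is a real assumption. It is also made in \cite{KLR12}, where it can be
replaced by an approximate distributed counter. We do not claim this for our
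algorithm. Our lower bounds hold when the counter is free.
\end{remark}

\subsection{Lower Bounds}\label{sec:lb}

Take $N(r)$ sites at pairwise distance at least $r$, and query each of them once
with the same random payoff vector. Repeating this with fresh vectors gives the
best expert a lead of order $\sqrt{N(r)T\ln n}$ over random guessing. A site can
beat guessing only if it is connected to one of the others, and this costs about
$r$ per site. If the adversary also raises the stakes gradually, the algorithm has
to pay again at each level. Appendix~\ref{app:lb} proves the following.

\begin{theorem}\label{thm:stages}
Let $N(r)\ge2$, let $L\ge1$ be an integer, and let $T\ge Lk\log_2n$. If an
algorithm has regret $R'$ and cost $C$, then
\[ 2^LR'+\frac{4C}r\ \ge\ \frac16\sqrt{L\,N(r)\,T\ln n}. \]
This holds even with full information and messages of unlimited size.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
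Let $r$ satisfy $N(r)T\ln n>R^2$. Then $N(r)\ge2$, since $R^2\ge T\ln n$.
Theorem~\ref{thm:stages} with $L=1$ and $R'=R/24$ gives
$4C/r\ge\frac1{12}\sqrt{N(r)T\ln n}$. Take the supremum over $r$.
\end{proof}

On the star we have $\Gamma(\sqrt{T\ln n})=2\sqrt{kT\ln n}$. Taking $r=2$ and
$L=\lceil\frac14\log_2k\rceil$ shows that, for large $k$, regret
$O(\sqrt{T\ln n})$ requires cost $\Omega(\sqrt{kT\ln n\log k})$. So some power of
$\log k$ must appear in Theorem~\ref{thm:upper}.

\appendix

\section{Follow the Regularized Leader}

Fix $V>0$ and put $\beta=V/(n\ln T)$. For a distribution $\vx$ on $[n]$ with
positive entries, let $\psi(\vx)=\sum_a\varphi(x_a)$, where
\[ \varphi(x)=\frac{V}{\ln n}\,x\ln x-\frac{4V}{\sqrt n}\sqrt x-\beta\ln x . \]
For $\vQ\in\mathbb R^n$ let $\Phi(\vQ)=\max_\vx\{\vx\cdot\vQ-\psi(\vx)\}$. The
maximizer $\vx$ is the \emph{regularized leader} of $\vQ$. It has positive entries
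because of the logarithmic term. At this $\vx$, set
\begin{equation}\label{eq:h}
h_a=\frac1{\varphi''(x_a)}\ \le\ \min\Big\{\frac{x_a\ln n}V,\
\frac{\sqrt n\,x_a^{3/2}}V,\ \frac{x_a^2}\beta\Big\}.
\end{equation}
Define the positive semidefinite matrix
$M=\operatorname{diag}(h)-hh^{\mathsf T}/\sum_ah_a$ and the seminorm
$\|\vU\|=(\vU\cdot M\vU)^{1/2}$.

Suppose an expert is drawn from $\vx$ in a round with payoffs $\vp$. Let $o_a\ge
x_a$ be the probability that $\vp[a]$ is observed. The usual unbiased estimate is
$\hat\vp[a]=\vp[a]\,\ind[a\text{ is observed}]/o_a$.

\begin{lemma}\label{lem:ftrl}
Let $\vx$ be the regularized leader of $\vQ$, and let $\vU\in\mathbb R^n$.
\begin{itemize}
\item[(i)] $\|\hat\vp\|^2\le n/\beta$ always, and $\E\|\hat\vp\|^2\le R_0^2/(TV)$.
\item[(ii)] $\sum_a(M\vU)_a=0$, \ $|(M\vU)_a|\le x_a\|\vU\|/\sqrt\beta$, \ and \
$\sum_a(M\vU)_a^2/x_a\le\|\vU\|^2\ln n/V$.
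\item[(iii)] If $\|\vU\|\le\sqrt\beta/8$, then
$\Phi(\vQ+\vU)\le\Phi(\vQ)+\vx\cdot\vU+2\|\vU\|^2$.
\item[(iv)] If $\vQ\ge0$, then $(1-1/T)\,\vQ[a^*]\le\Phi(\vQ)-\Phi(0)+6V$ for
every $a^*\in[n]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\|\hat\vp\|^2\le\sum_ah_a\hat\vp[a]^2$. The first bound follows from
$\hat\vp[a]\le1/x_a$ and \eqref{eq:h}. For the second, note that
$\E[\hat\vp[a]^2]\le1/o_a$ and $\sum_ax_a/o_a\le\alpha$ \cite{MS11}. (Give expert
$a$ an independent exponential clock of rate $x_a$. It rings before all its
neighbors with probability $x_a/o_a$, and the experts that do so form an
independent set.) By \eqref{eq:h}, $\sum_ah_a/o_a$ is at most $\alpha\ln n/V$. It
is also at most $\sqrt n\sum_a\sqrt{x_a}/V\le n/V$.

(ii) Let $\bar U=\sum_ah_aU_a/\sum_ah_a$. Then $(M\vU)_a=h_a(U_a-\bar U)$ and
$\|\vU\|^2=\sum_a(M\vU)_a^2/h_a$. Now apply \eqref{eq:h}.

(iii) By optimality of $\vx$, the vector $\vQ-\nabla\psi(\vx)$ has equal entries.
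Therefore
\[ \Phi(\vQ+\vU)-\Phi(\vQ)-\vx\cdot\vU=\max_\delta\{\delta\cdot\vU-F(\delta)\}, \]
where $F(\delta)=\psi(\vx+\delta)-\psi(\vx)-\delta\cdot\nabla\psi(\vx)$ and
$\vx+\delta$ ranges over distributions. Let $s^2=\sum_a\delta_a^2/h_a$. Since
$\sum_a\delta_a=0$, Cauchy--Schwarz gives $\delta\cdot\vU\le s\|\vU\|$. If
$s\le\sqrt\beta$, then $|\delta_a|\le x_a$ by \eqref{eq:h}. On $(0,2x_a]$ we have
$\varphi''\ge1/(4h_a)$, so $F(\delta)\ge s^2/8$, and the objective is at most
$2\|\vU\|^2$. If $s>\sqrt\beta$, then convexity and $F(0)=0$ give
$F(\delta)\ge s\sqrt\beta/8$, and the objective is at most $0$.

(iv) Let $\vx^0$ be uniform and $\vx^*=(1-1/T)\mathbf e_{a^*}+\vx^0/T$. Then
$\Phi(0)=-\psi(\vx^0)$ and $\Phi(\vQ)\ge\vx^*\cdot\vQ-\psi(\vx^*)$. The three terms
of $\varphi$ contribute at most $V$, $4V$ and $\beta n\ln T=V$ to
$\psi(\vx^*)-\psi(\vx^0)$.
\end{proof}

\section{Site Prediction: Remaining Proofs}

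\subsection{From the scalar game to $n$ experts}\label{app:n}

We prove Theorem~\ref{thm:upper}. Put $C=\Gamma(R)+D$. The algorithm runs in
\emph{phases} with parameters $V=2R,4R,8R,\dots$, and each phase starts afresh. The
first phase with $V\ge\sqrt k\,R_0$ is \emph{silent} and lasts until round $T$. In
it no messages are sent. Each site plays the regularized leader of the sum of its
own estimates $\hat\vp^t$, with parameter $V/k$ in place of $V$. The earlier phases
are \emph{regular}, and there are at most $J$ of them.

A regular phase uses the parameters
\[ \rho=\frac{2\sqrt J\,C}V,\qquad\theta=\frac{576V}T,\qquad
\varepsilon=\frac{\sqrt\beta}{576k},\qquad\lambda=\frac{c_1}{\rho J^{7/2}} . \]
By the definition of $\Gamma$, we have $N(r)T\ln n\le R^2+C^2/r^2$ for all $r>0$.
Together with \eqref{eq:weight}, $T\ln n\le R^2$ and $V\ge2R$, this gives
\begin{equation}\label{eq:K}
K(\rho)\,T\ln n\ \le\ \tfrac73R^2+JC^2/\rho^2\ \le\ V^2 .
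\end{equation}
If $c_0$ is large enough, then
\begin{equation}\label{eq:large}
k^2\le T,\qquad\beta\ge2304\,k\sqrt n\ \text{ in every phase},\qquad
\theta\le\frac1{64k}\ \text{ in every regular phase}.
\end{equation}
The second inequality uses $V\ge\sqrt T$ and
$T/\ln^2T=\Omega(T^{3/4})=\Omega(c_0^{3/4}k^2n^3)$. The third uses
$V<\sqrt{knT}$.

\medskip\noindent{\bf A regular phase}: One fixed site, the \emph{hub}, keeps a
vector $\vQ$, initially $0$. The phase is divided into \emph{epochs}. At the start
of an epoch the hub sends $V$ and the regularized leader $\vx$ of $\vQ$ to all
sites. This fixes $M$ and $\|\cdot\|$ for the epoch. Each site sets its
\emph{buffer} $\vb\in\mathbb R^n$ to $0$. The sites use shared randomness to draw
two experts $a,a'$ independently from $\vx$, and they start a fresh copy of
$\Net(\rho,\theta)$.

In round $t$ the queried site obtains $z_t$ from $\Net$ and tosses a fair coin to
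make the round \emph{outer} or \emph{inner}. A second fair coin selects one of the
two actions of that kind.
\begin{itemize}
\item \emph{Outer, estimate.} Draw $a^t$ from $\vx$, and add
$\tilde\vp^t=4\hat\vp^t$ to the buffer. If now $\|\vb\|\ge\varepsilon$, \emph{ship}
$\vb$ to the hub and reset it to $0$.
\item \emph{Outer, bet.} Draw $a^t$ from $\vx+M\vb$. This is a distribution by
Lemma~\ref{lem:ftrl}(ii).
\item \emph{Inner, measure.} Draw a uniform sign. Play $a$ if it is $+1$, and $a'$
otherwise. Let $y_t$ equal the sign with probability $\vp^t[a^t]$, and $0$
otherwise.
\item \emph{Inner, bet.} Play $a$ with probability $(1+z_t)/2$, and $a'$ otherwise.
\end{itemize}
Unless they are set above, $\tilde\vp^t=0$ and $y_t=0$. The site gives $y_t$ to
$\Net$.

The epoch ends when the hub has received $k$ shipments, when it has lasted
$\lceil T/k\rceil$ rounds, or at round $T$, whichever comes first. Let $\ell$ be
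its length, $\nu$ the number of shipments, and $X$ the cost of its copy of $\Net$.
The hub halts this copy and collects every site's buffer and share of $X$. It adds
$\vU=\sum_t\tilde\vp^t$, the sum over the epoch, to $\vQ$. The \emph{charge} of the
epoch is $\lambda X+\varepsilon^2\nu/8$. The phase ends after the first epoch at
which its total charge reaches $2c_2V$, or at round $T$. Here $c_2$ is the constant
of the next lemma, whose proof does not use the value of this threshold.

\begin{lemma}\label{lem:phase}
There is an absolute constant $c_2$ such that the following holds for every expert
$a^*$ and every phase. Conditionally on the history before the phase,
\[ \E\Big[\sum_{t\text{ in the phase}}\big(\vp^t[a^*]-\vp^t[a^t]\big)
+\text{\rm total charge}\Big]\le c_2V . \]
The silent phase is given charge $0$.
\end{lemma}

\begin{proof}
In the silent phase, apply Lemma~\ref{lem:ftrl} with $V/k$ and $\beta/k$. By (i)
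and \eqref{eq:large}, part (iii) applies to each single estimate $\hat\vp^t$. Sum
(iii) over the rounds of a site, apply (iv), take expectations, and sum over the
sites. The regret is at most $1+6V+2kR_0^2/V\le9V$.

Now consider one epoch of a regular phase, and condition on the history before it.
Sums over $t$ range over the epoch. Given the earlier rounds, $\tilde\vp^t$ has
mean $\vp^t$. Also $\E\|\tilde\vp^t\|^2=4\E\|\hat\vp^t\|^2\le4V/T$, by
Lemma~\ref{lem:ftrl}(i) and $R_0\le V$. By the same lemma and \eqref{eq:large}, we
always have $\|\tilde\vp^t\|\le4\sqrt{n/\beta}\le\varepsilon$. So $\vU$ is the sum
of at most $k$ shipments of norm at most $2\varepsilon$ and $k$ buffers of norm at
most $\varepsilon$. Hence
\begin{equation}\label{eq:U}
\|\vU\|\le3k\varepsilon=\sqrt\beta/192 .
\end{equation}
Write $G_t=\vp^t[a^t]-\vx\cdot\vp^t$.

\smallskip\noindent{\bf Outer rounds.} Let $\vb^t$ be the buffer of $s^t$ before
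round $t$. Given the earlier rounds, the mean of $G_t\,\ind[t\text{ is outer}]$ is
\[ \tfrac14M\vb^t\cdot\vp^t
=\tfrac18\E\big[\|\vb^t+\tilde\vp^t\|^2-\|\vb^t\|^2-\|\tilde\vp^t\|^2\big]. \]
The first two terms telescope between resets of a buffer, and each shipment leaves
at least $\varepsilon^2$. Since $\ell$ is a bounded stopping time,
\begin{equation}\label{eq:outer}
\E\Big[\sum_{t\text{ outer}}G_t\Big]\ \ge\
\E\Big[\frac{\varepsilon^2\nu}8-\frac{V\ell}{2T}\Big].
\end{equation}

\noindent{\bf Inner rounds.} Let $\mathcal O$ consist of the first coin of every
round and all random choices made in outer actions. It determines $\ell$, $\vU$ and
$\vP=2\sum_{t\text{ inner}}\vp^t$. It is independent of the pair $(a,a')$, of the
choices in inner actions, and of the randomness of $\Net$.

Condition on $\mathcal O$ and the pair. In an inner round, $y_t$ is independent of
$z_t$ and has mean $(\vp^t[a]-\vp^t[a'])/4$. The expected payoff of the round is
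therefore
\[ \tfrac12(\vp^t[a]+\vp^t[a'])+\tfrac14\E[z_t]\,(\vp^t[a]-\vp^t[a'])
=\tfrac12(\vp^t[a]+\vp^t[a'])+\E[z_ty_t]. \]
Averaged over the pair, the first term is $\vx\cdot\vp^t$.

The sequence $(y_t)$ does not depend on the outputs or the randomness of $\Net$. So
we may condition on it too, and apply Lemma~\ref{lem:scalar}(a) with
$u=48(M\vU)_a/x_a$. By \eqref{eq:U} and Lemma~\ref{lem:ftrl}(ii), $|u|\le\frac14$.
Now average over $(y_t)$ and the pair. Since the entries of $M\vU$ sum to zero,
\[ \E\Big[u\sum_ty_t\ \Big|\ \mathcal O\Big]
=\sum_{a,a'}x_ax_{a'}\,\frac{48(M\vU)_a}{x_a}\cdot\frac{\vP[a]-\vP[a']}8
=6M\vU\cdot\vP\ \ge\ 3\|\vU\|^2-3\|\vU-\vP\|^2 . \]
By Lemma~\ref{lem:ftrl}(ii) and \eqref{eq:K},
\[ \frac{K(\rho)}{4\theta}\,\E[u^2\mid\mathcal O]
\le\frac{K(\rho)\,T\ln n}{V^2}\,\|\vU\|^2\le\|\vU\|^2 . \]
Finally, $\vU-\vP$ is a stopped martingale with increments
$\tilde\vp^t-2\vp^t\,\ind[t\text{ is inner}]$. The two terms of an increment are
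never both nonzero, and $\|\vp^t\|^2\le V/T$ by Jensen's inequality. So each
increment has conditional mean squared norm at most $6V/T$, and
$\E\|\vU-\vP\|^2\le6V\E[\ell]/T$. Altogether,
\begin{equation}\label{eq:inner}
\E\Big[\sum_{t\text{ inner}}G_t\Big]\ \ge\
\E\big[2\|\vU\|^2+\lambda X-O(V(\ell+k)/T)\big].
\end{equation}

\noindent{\bf Summing up.} Optional stopping gives
$\E[\sum_t\vx\cdot\vp^t]=\E[\vx\cdot\vU]$. Add this to \eqref{eq:outer} and
\eqref{eq:inner}, and apply Lemma~\ref{lem:ftrl}(iii), which \eqref{eq:U} permits:
\[ \E\Big[\sum_t\vp^t[a^t]\Big]\ \ge\
\E\big[\Phi(\vQ+\vU)-\Phi(\vQ)+\text{charge}-O(V(\ell+k)/T)\big]. \]
Whether an epoch takes place is decided before it begins, so we may sum this over
the epochs of the phase. Every epoch that ends before round $T$ has $\ell\ge k$, so
the numbers $\ell+k$ sum to at most $3T$. The terms in $\Phi$ telescope. For the
final $\vQ$, optional stopping shows that $\E[\vQ[a^*]]$ is the expected payoff of
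$a^*$ in the phase, which is at most $T$. Lemma~\ref{lem:ftrl}(iv) completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Regret.} The adversary is oblivious, so the best expert $a^*$ is fixed. Let
$V_i=2^{i+1}R$ be the parameter of phase $i\ge0$, and let $q_i$ be the probability
that this phase starts. Charges are nonnegative, and phase $i+1$ starts only if
phase $i$ has charge at least $2c_2V_i=c_2V_{i+1}$. By Lemma~\ref{lem:phase}, phase
$i$ contributes at most $c_2(V_iq_i-V_{i+1}q_{i+1})$ to the expected regret. The
sum telescopes to at most $2c_2R$.

\emph{Cost.} Fix a regular phase. Before its last epoch the total charge is below
$2c_2V$. So the phase has at most $16c_2V/\varepsilon^2+k=O(k^2n\ln T)$ shipments,
each of cost at most $D$. An epoch ends with $k$ shipments, with
$\lceil T/k\rceil$ rounds, or at round $T$. So there are $O(kn\ln T)$ epochs.
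Starting and ending one costs $O(kD)$. These messages cost $O(Dk^2n\ln T)$ in all.

The copies of $\Net$ cost at most $2c_2V/\lambda+\max_eX_e$, where $X_e$ is the
cost in epoch $e\le T$, taken to be $0$ if there is no such epoch. Condition on the
history before epoch $e$ and on the input to its copy. By
Lemma~\ref{lem:scalar}(b), $X_e$ is a sum of independent variables in
$[0,\Lambda]$, with $\Lambda=O(k^2D)$. Its mean is at most some
$\mu=O(\theta k(T/k+k)/\lambda)=O(V/\lambda)$. Since $e^s\le1+2s$ on $[0,1]$, we
get $\E[\exp(X_e/\Lambda)]\le\exp(2\mu/\Lambda)$. Jensen's inequality gives
\[ \E[\max_eX_e]\le\Lambda\ln\sum_e\E[\exp(X_e/\Lambda)]\le2\mu+\Lambda\ln T . \]
As $V/\lambda=O(CJ^4)$, the phase has expected cost $O(CJ^4+Dk^2n\ln T)$. There are
at most $J$ regular phases. Since $C=\Gamma(R)+D$ and $J^5=O(k^2)$, the theorem
follows.
\end{proof}

\subsection{Lower Bounds}\label{app:lb}

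We use Khinchine's inequality \cite{CBL06}: for independent uniform signs
$\sigma_i$ and real numbers $c_i$,
$\E|\sum_ic_i\sigma_i|\ge(\frac12\sum_ic_i^2)^{1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:stages}]
Fix a set $\mathcal X$ of $N=N(r)$ sites at pairwise distance at least $r$. Let
$b=\lfloor\log_2n\rfloor\ge\frac12\ln n$. Label the experts by vectors in
$\{-1,1\}^b$, using every label at least once. A \emph{sweep} with coordinate
$j\in[b]$ and amplitude $\epsilon\le1$ queries the sites of $\mathcal X$ once each,
in a fixed order. It uses one fresh uniform sign $\sigma$. In all its $N$ rounds,
an expert with label $v$ has payoff $(1+\epsilon\sigma v_j)/2$. By the
\emph{excess} of a payoff we mean the payoff minus $\frac12$.

\smallskip\noindent{\bf One sweep.} We claim that the algorithm's expected excess
in a sweep is at most $2\epsilon/r$ times its expected cost in that sweep. Fix all
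its randomness and all earlier input, and compare the two executions with
$\sigma=1$ and $\sigma=-1$. Let $c^+$ and $c^-$ be their costs during the sweep.
Let $\mathcal X'\subseteq\mathcal X$ be the set of sites that choose different
experts in the two executions. Averaged over $\sigma$, the excess is at most
$\epsilon|\mathcal X'|/2$.

Let $H$ be the graph of the edges that carry a message during the sweep in at least
one of the executions. Its total length is at most $c^++c^-$. Suppose the component
of a site $s\in\mathcal X$ in $H$ contains no other site of $\mathcal X$. In both
executions, the nodes of this component start in the same states and receive no
messages from outside. They also see no payoffs before $s$ has chosen. So they
behave identically up to that choice, and $s\notin\mathcal X'$. This argument also
covers information conveyed by silence or timing.

Hence a component that meets $\mathcal X'$ contains some number $q\ge2$ of sites of
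$\mathcal X$. Traversing a spanning tree of it twice gives a closed walk through
these $q$ sites, and such a walk has length at least $qr$. So the component has
length at least $qr/2$. It follows that $|\mathcal X'|\le2(c^++c^-)/r$. The average
cost is $(c^++c^-)/2$, which proves the claim.

\smallskip\noindent{\bf The input.} Let $m=\lfloor T/(LNb)\rfloor\ge T/(2LNb)$.
The input has $L$ stages. Stage $l$ consists of $m$ sweeps for each of the $b$
coordinates, all with amplitude $\epsilon_l=2^{l-L}$. Let $I_l$ be the random input
that follows the first $l$ stages and then sets all payoffs to $\frac12$. All signs
can be drawn in advance, so the guarantees $R'$ and $C$ apply to $I_l$. The
expected cost $C_i$ of stage $i$ is the same for all $I_l$ with $l\ge i$. Applying
the cost guarantee to $I_L$ gives $\sum_iC_i\le C$.

The best label can be chosen one coordinate at a time. So by Khinchine's
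inequality, the best expert on $I_l$ has expected excess at least
\[ b\cdot\frac N2\cdot\epsilon_l\sqrt{m/2}\ \ge\ \frac{\epsilon_l}4\sqrt{NbT/L}
\ \ge\ \frac{\epsilon_l}6\sqrt{NT\ln n/L}. \]
Together with the claim, this gives
\[ R'+\frac2r\sum_{i\le l}\epsilon_iC_i\ \ge\ \frac{\epsilon_l}6\sqrt{NT\ln n/L}
\qquad(l=1,\dots,L). \]
Divide by $\epsilon_l$ and sum over $l$. Since $\sum_l1/\epsilon_l<2^L$ and
$\sum_{l\ge i}\epsilon_i/\epsilon_l<2$, we obtain
$2^LR'+4C/r\ge\frac16\sqrt{LNT\ln n}$.
\end{proof}

\end{document}
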